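\documentclass[10pt, conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algpseudocode,amsmath,amssymb,amsthm,cite,paralist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathrm{Pr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{A Tower Law for Random Walk Duplication\\ under the Pac-Man Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Pac-Man attack, one node of a network silently terminates the random walks (RWs) that carry a decentralized computation. Benign nodes can respond by duplicating the RWs that visit them. We determine how many RWs this defense needs. Let $d$ be the largest distance from the Pac-Man to another node, and let $\ln^{(d)}$ be the $d$-fold iterated logarithm. On every robustly connected graph and under every duplication mechanism, a population that survives forever has average size at least $(\kappa-o(1))\ln^{(d)}T$ over the first $T$ slots. The constant $\kappa$ is explicit, and we show that it is the best possible. An average of $K$ RWs therefore buys a running time that is a tower of $d$ exponentials in $K$. We also give a decentralized algorithm that attains the optimal order without knowing where the Pac-Man is. In contrast, every rule based only on visit times, the signal used by Average Crossing, needs an average population of order $\ln T$.
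\end{abstract}

\section{Introduction}

In random walk (RW) learning, a token carries a model through a network, and each node that it visits updates the model. The appeal of the method is its low communication cost, which is one transmission per RW per slot. Its weakness is that tokens can be lost. Egger et al.~\cite{egger} proposed to replace lost RWs by duplicating the remaining ones, in an algorithm called \textsc{DecAFork}.

Chen, Parag, Bhagat, Liu, and El Rouayheb~\cite{chen} introduced the Pac-Man attack, in which a malicious node terminates each visiting RW with some probability. Their defense, \textsc{Average Crossing} (AC), duplicates an RW that arrives at a node after a long silence. They ask for a mechanism whose population stays bounded and rarely dies out. They give a drift bound on the population of AC, and study a survival phase transition for a simplified variant, W-AC.

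Later work observes that AC can die out for any choice of parameters~\cite{duc}. The algorithms of~\cite{cil,duc} avoid extinction by changing the model: nodes cache a token and may relaunch it. Khalesi and Bitar~\cite{khalesi} give necessary stability conditions for age-based policies with a capped forking probability. To our knowledge, no earlier work determines what duplication can achieve when all mechanisms are allowed.

Some growth is unavoidable. By the classical dichotomy between extinction and explosion~\cite{jagers}, a population that can die out whenever it is small cannot both survive and stay bounded. The question is how slowly it can grow. We measure the cost by the time-average population $\bar Z_T$, which is the average communication overhead of~\cite{duc}. Since $K$ RWs can all be eaten with probability $e^{-O(K)}$, one might expect the answer to be $\ln T$. This is correct only if the Pac-Man is adjacent to every node. Our contributions are the following.

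\noindent\textit{(i) The exact cost of survival}:
Let $d$ be the eccentricity of the Pac-Man. Every duplication mechanism, even a centralized one that knows the attacker's location, has $\bar Z_T\ge(\kappa-o(1))\ln^{(d)}T$ almost surely on survival (Theorem~\ref{thm:converse}). The constant $\kappa$ is computed from a single RW, and it cannot be improved on any robustly connected graph (Theorem~\ref{thm:sharp}).

\noindent\textit{(ii) A decentralized algorithm of optimal order}:
The \textsc{Escalation} algorithm survives forever with probability $1-\delta$ and has $\bar Z_T=O(\ln^{(r)}T)$, where $r$ is any known lower bound on $d$ (Theorem~\ref{thm:local}). Against a Pac-Man that chooses its position, the optimal number of logarithms is the radius of the graph (Corollary~\ref{cor:radius}).

\noindent\textit{(iii) The limit of timing information}:
Suppose that AC is generalized so that a node may fork any number of copies, depending in any way on its past visit times. Survival still forces $\bar Z_T=\Omega(\ln T)$ (Theorem~\ref{thm:timing}).

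The tower arises as follows. Before it dies, the population must retreat through $d$ layers of the graph, and the mechanism can react after each layer. With $K$ RWs, the first retreat has probability $e^{-\Theta(K)}$. The mechanism can then afford $e^{\Theta(K)}$ copies, which makes the second retreat doubly exponentially unlikely, and so on.

The idea of spending a large amount of a resource on a rare event, and iterating, comes from coding for the Gaussian channel with feedback~\cite{sk,kramer,zigangirov}. There, Gallager and Nakibo\u{g}lu~\cite{gn} proved upper and lower bounds of tower type under an average power constraint. In our problem the height of the tower is a graph distance, the copies cannot be withdrawn, and a decentralized algorithm must detect a retreat that no node sees in full. The device of sending RWs to the Pac-Man along shortest paths is taken from the boundedness proof in~\cite{chen}.

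\section{Problem Formulation}

\subsection{Graph and Random Walks}
Let $\cG$ be a connected undirected graph on $\cV=[N]$. Loops are allowed, and a node with a loop is its own neighbor. RWs move according to a stochastic matrix $P$, where $P_{uv}>0$ exactly when $u$ and $v$ are neighbors. Let $p$ be the smallest positive entry of $P$.

\subsection{Threat Model}
As in~\cite{chen}, node $1$ is the Pac-Man and $\cB=\cV\setminus\{1\}$ is the set of benign nodes. An RW at node $1$ is killed at its next step with probability $\zeta\in(0,1]$. Otherwise it moves according to $P$, with its token unchanged. The Pac-Man does not fork. We use the robust connectivity assumption of~\cite{chen} in the following form.

\begin{assumption}\label{assu}
The restriction of $P$ to $\cB$ is irreducible and aperiodic. Thus, for some $M\ge1$, an RW can pass from any benign node to any benign node in exactly $M$ steps inside $\cB$.
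\end{assumption}

Let $\rho$ be the smallest positive number among $p$, $\zeta$, and $(1-\zeta)p$. Every possible step of an RW, including its death, has probability at least $\rho$. A benign neighbor of node $1$ has at least two neighbors, so $\rho\le p\le1/2$.

\subsection{Duplication Mechanisms and Their Cost}
A node is \emph{occupied} in slot $t$ if an RW arrives there in that slot. In slot $0$, a total of $z_0\ge1$ RWs arrive at benign nodes.

\begin{definition}[Duplication mechanism]
In each slot, each occupied benign node forks a finite number of copies of its visiting RWs. These numbers may depend on $P$, $\zeta$, the location of the Pac-Man, the history of the whole network, and independent randomness. All RWs, old and new, then take independent steps.
\end{definition}

Let $Z_t$ be the number of RWs in slot $t$ after forking. The survival event and the average population are
\begin{align*}
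\cS\triangleq\{Z_t>0\text{ for all }t\},\qquad \bar Z_T\triangleq\frac1T\sum_{t<T}Z_t .
\end{align*}
We keep the requirement of~\cite{chen} that extinction have probability at most a small $\delta$, and we seek the slowest possible growth of $\bar Z_T$. The graph and $\zeta$ are fixed as $T\to\infty$.

\section{Escalation Algorithm}\label{sec:alg}

Put $\ell_0(t)=t+1$ and $\ell_{j+1}(t)=1+\ln\ell_j(t)$. Then $1\le\ell_{j+1}\le\ell_j$ and $\ell_j(t)\sim\ln^{(j)}t$. The algorithm has two positive integer parameters, a height $r$ and an offset $k$. In each slot, an occupied benign node chooses a \emph{level} $i\in\{0,\dots,r-1\}$ and forks a \emph{batch} of
\begin{align}\label{eq:sizes}
n_i(t)\triangleq k+\left\lceil 6p^{-3}\ell_{r-i}(t)\right\rceil
\end{align}
copies. Each copy is tagged with its origin, slot, and level. A tag is used only in the following slot.

Two signals raise the level. First, a node is \emph{alarmed} in slot $t\ge1$ if it has a neighbor to which it sent no RW in slot $t-1$. Second, a node sees a \emph{surplus} if it receives markedly more than its share of a batch. If a batch misses one neighbor, then another neighbor must receive a surplus. Thus the RWs that went the wrong way themselves report the failure. Without a surplus, the level passed on decreases by one.

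\begin{algorithm}
\caption{\textsc{Escalation}, at an occupied benign node $v$ in slot $t$}\label{alg}
\begin{algorithmic}[1]
\State $\lambda\gets1$ if $r\ge2$ and $v$ is alarmed; otherwise $\lambda\gets0$.
\For{each batch of level $i\ge1$, forked by a neighbor $u$ in slot $t-1$, of which $v$ has received $x\ge1$ RWs}
\If{$i\le r-2$ and $x\ge(1+p)P_{uv}\,n_i(t-1)$}
\State $\lambda\gets\max\{\lambda,i+1\}$ \Comment{surplus}
\Else
\State $\lambda\gets\max\{\lambda,i-1\}$
\EndIf
\EndFor
\State Fork $n_\lambda(t)$ copies with tag $(v,t,\lambda)$.
\end{algorithmic}
\end{algorithm}

A node needs the slot number, the parameters $r,k,p$, and the transition probabilities on its own edges. It needs neither $\zeta$ nor the location of the Pac-Man, and it sends nothing but RWs.

\section{Fundamental Analysis}

Let $h(u)$ be the distance from $u$ to node $1$, and put
\begin{align*}
d\triangleq\max_u h(u),\qquad \cU\triangleq\{u:h(u)=d\}.
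\end{align*}

\begin{definition}[The constant $\kappa$]\label{def:kappa}
Under $\Prb_u$, let $(X_s)_{s\ge0}$ be a single RW started at $u$, and let $\sigma$ be the number of slots for which it is alive. A dead RW is at no node. The \emph{protection} given by an RW at $u\in\cV$ is
\begin{align*}
a(u)\triangleq\begin{cases}
-\ln\Prb_u(X_1\notin\cU), & d\ge2,\\
-\ln\Prb_u(X_s\notin\cB\text{ for all }s\ge1), & d=1.
\end{cases}
\end{align*}
With $\tau(u)\triangleq\E_u[\sigma]$ and $\alpha(u)\triangleq\E_u\big[\sum_{s<\sigma}a(X_s)\big]$, let
\begin{align*}
\kappa\triangleq\min_{u\in\cB}\frac{\tau(u)}{\alpha(u)} .
\end{align*}
\end{definition}

The function $a$ is finite, and it is positive at some benign node, so $0<\kappa<\infty$. Both $\tau$ and $\alpha$ are obtained by solving $N$ linear equations. The constant $\kappa$ is the lowest price, in transmissions, of one unit of protection.

\subsection{The Cost of Survival}

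\begin{theorem}[Lower bound]\label{thm:converse}
Under any duplication mechanism, almost surely on $\cS$,
\begin{align}
\liminf_{T\to\infty}\frac{\bar Z_T}{\ln^{(d)}T}&\ge\kappa,\label{eq:avg}\\
\liminf_{T\to\infty}\frac{\max_{t<T}Z_t}{\ln T}&\ge\frac1{2d\ln(1/\rho)}.\label{eq:peak}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

By Fatou's lemma, a mechanism with $\Prb(\cS)>0$ cannot even keep $\E[Z_t]$ bounded. The next result shows that the constant in \eqref{eq:avg} is exact.

\begin{theorem}[Sharpness]\label{thm:sharp}
For all $\delta,\epsilon\in(0,1)$ there is a duplication mechanism under which, with probability at least $1-\delta$, the event $\cS$ occurs and
\begin{align*}
\limsup_{T\to\infty}\frac{\bar Z_T}{\ln^{(d)}T}\le(1+\epsilon)^2\kappa .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Decentralized Survival}

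The mechanism of Theorem~\ref{thm:sharp} is centralized. \textsc{Escalation} with $r=d$ matches the orders of both \eqref{eq:avg} and \eqref{eq:peak} using only local decisions. Let $\tau_{\max}\triangleq\max_{u\in\cB}\tau(u)$.

\begin{theorem}[Escalation]\label{thm:local}
Let $\delta\in(0,1)$, $1\le r\le d$, and $k\ge3p^{-3}\ln\big((M+2)N^2/\delta\big)$. Under Algorithm~\ref{alg}, with probability at least $1-\delta$, the event $\cS$ occurs, $Z_t=O(\ln t)$, and
\begin{align*}
\limsup_{T\to\infty}\frac{\bar Z_T}{\ln^{(r)}T}\le 6p^{-3}N\tau_{\max}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{cor}[Unknown position]\label{cor:radius}
Let $R$ be the radius of $\cG$, and suppose that Assumption~\ref{assu} holds for every position of the Pac-Man. For each $\delta>0$, one decentralized algorithm achieves survival and $\bar Z_T=O(\ln^{(R)}T)$ with probability at least $1-\delta$, for every position and every $\zeta$. Against a Pac-Man at a center of $\cG$, no duplication mechanism achieves a smaller order.
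\end{cor}
\begin{proof}
Every position has $d\ge R$, with equality at a center. Apply Theorem~\ref{thm:local} with $r=R$ and the largest $M$ over all positions, and apply Theorem~\ref{thm:converse}.
\end{proof}

\subsection{The Limit of Timing Information}

\textsc{Escalation} departs from AC in two ways. It counts tagged RWs, and it sometimes multiplies the population by a large factor in one slot. We show that some departure of each kind is necessary.

\begin{definition}
A mechanism is \emph{timing-based} if the number of copies forked by $u$ in slot $t$ is a function of $u$, $t$, the set of slots up to $t$ in which $u$ was occupied, and a random seed. The seed may be shared, and it is independent of the steps of the RWs. The function may depend on $P$, $\zeta$, and the location of the Pac-Man. A mechanism has \emph{bounded growth} if $Z_{t+1}\le DZ_t$ always holds, for a constant $D$.
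\end{definition}

AC is timing-based. AC, W-AC, and \textsc{DecAFork} have bounded growth with $D=2$.

\begin{theorem}[Restricted mechanisms]\label{thm:timing}
If a mechanism is timing-based or has bounded growth, then there is a constant $c_0>0$ such that, almost surely on $\cS$,
\begin{align*}
\liminf_{T\to\infty}\frac{\bar Z_T}{\ln T}\ge c_0 .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:timing}.
\end{proof}

Algorithm~\ref{alg} with $r=1$ is timing-based, so $\ln T$ is the exact order for that class.

\section{Examples}

\paragraph{Complete graph}
Take $P_{uv}=1/N$ and $\zeta=1$, as in the main experiments of~\cite{chen}. Here $d=1$, $a=\ln N$ on $\cB$, and $a(1)=0$. An RW born at a benign node spends $N$ slots in $\cB$ on average, and then one slot at the Pac-Man. The optimal average population is therefore asymptotic to $\frac{N+1}{N\ln N}\ln T$.

\paragraph{Sparse graphs}
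For the lazy walk on a ring of $100$ nodes, $d=50$. The optimal order is $\ln^{(50)}T$, while every timing-based rule needs order $\ln T$. More generally, a graph of maximum degree $\Delta\ge2$ has $d\ge\log_\Delta N-1$ wherever the Pac-Man sits.

\section{Conclusion}

Surviving the Pac-Man attack by duplication costs $\kappa\ln^{(d)}T$ transmissions per slot. Local decisions attain this order, and visit times alone do not when $d\ge2$. Since caching a token gives survival with a bounded mean population~\cite{cil}, the result also measures the price of doing without a cache.

Our results are asymptotic in $T$, and the constant in Theorem~\ref{thm:local} is large. We have not determined the best constant for decentralized mechanisms. We have also not studied the convergence of the learning algorithm. Our theorems hold for any choice of which visiting model is copied.

\appendices

\section{Preliminaries}\label{app:prelim}

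Let $\cF_t$ be the history up to and including the forks of slot $t$, and let $Y_t(u)$ be the number of RWs at $u$ after these forks. Put
\begin{align*}
\phi_t\triangleq\sum_u a(u)Y_t(u),\quad \Phi_T\triangleq\sum_{t<T}\phi_t,\quad S_T\triangleq\sum_{t<T}Z_t .
\end{align*}
Constants denoted by $C$ or hidden in $O(\cdot)$ may be random. They are almost surely finite and do not depend on time. Since RWs step independently, for $d\ge2$ we have
\begin{align}\label{eq:protect}
\Prb(\cU\text{ is empty in slot }t+1\mid\cF_t)=e^{-\phi_t}.
\end{align}
For $j\ge1$ and $\beta>0$, splitting the sum at $\sqrt T$ gives
\begin{align}\label{eq:slow}
\sum_{t<T}\ell_j(t)^{-\beta}=O\big(T\ell_j(T)^{-\beta}\big).
\end{align}

\begin{lemma}\label{lem:levy}
Fix $m\ge1$.
\begin{compactenum}[(i)]
\item Let $E_t\in\cF_{t+m}$ for each $t$. Almost surely, for all $T$, each of the sums $\sum_{t<T}\mathbf 1_{E_t}$ and $\sum_{t<T}\Prb(E_t\mid\cF_t)$ is at most twice the other plus $C$.
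\item Almost surely on $\cS$, $\sum_t\Prb(Z_{t+m}=0\mid\cF_t)<\infty$.
\end{compactenum}
\end{lemma}
\begin{IEEEproof}
(i) For $m=1$, L\'evy's extension of the Borel--Cantelli lemmas~\cite[Thm.~12.15]{williams} states that almost surely either both sums converge, or both diverge and their ratio tends to $1$. For general $m$, apply this to each residue class modulo $m$.

(ii) At most $m$ values of $t$ satisfy $Z_t>0=Z_{t+m}$. Hence $\sum_t\mathbf 1_{\{Z_t>0\}}\Prb(Z_{t+m}=0\mid\cF_t)$ has mean at most $m$.
\end{IEEEproof}

Let $b_u(T)$ be the number of RWs born at $u\in\cB$ before slot $T$, including initial RWs, and let $b(T)=\sum_ub_u(T)$.

\begin{lemma}\label{lem:account}
Almost surely on $\cS$, the RWs born before slot $T$, followed over their whole lives, have
\begin{compactenum}[(i)]
\item total lifetime $\sum_u\tau(u)b_u(T)+o(b(T))$;
\item total protection $\sum_u\alpha(u)b_u(T)+o(b(T))$;
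\item maximum lifetime $o(b(T)^{1/4})$.
\end{compactenum}
The totals in (i) and (ii) are at least $S_T$ and $\Phi_T$, respectively.
\end{lemma}
\begin{IEEEproof}
For each $u\in\cB$, draw in advance an i.i.d.\ sequence of trajectories with law $\Prb_u$. Let the $i$-th RW born at $u$ follow the $i$-th trajectory, revealed one step at a time. This does not change the law of the process. Lifetimes are finite and have geometric tails, so $b(T)\to\infty$ on $\cS$. The strong law of large numbers, applied to each sequence, gives (i) and (ii). The maximum of $n$ i.i.d.\ nonnegative variables with finite fourth moment is almost surely $o(n^{1/4})$, which gives (iii). Finally, every RW counted in $S_T$ or $\Phi_T$ is born before slot $T$.
\end{IEEEproof}

For each benign $u$, fix a neighbor at distance $h(u)-1$ from node $1$, and call it the \emph{parent} of $u$. An RW \emph{retreats} if it steps from a benign node to its parent, or if it is at node $1$ and is killed. Given $\cF_t$, all RWs of slot $t$ retreat with probability at least $\rho^{Z_t}$.

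\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

We work on $\cS$. Let $R_t$ be the largest value of $h$ at an occupied node in slot $t$, with $R_t=-1$ if there is none. Put $T_0=1$ and
\begin{align*}
T_j\triangleq1+\#\{t<T:R_t\le j\},\qquad 1\le j\le d .
\end{align*}
Thus $T_d=T+1$. Let $\gamma=2\ln(1/\rho)$.

\subsection{One Logarithm per Layer}
We claim that, for $1\le j\le d$,
\begin{align}\label{eq:layer}
1+\sum_{t<T:\,R_t\le j}e^{-\gamma Z_t}\le C\,T_{j-1}.
\end{align}
Let $j\ge2$. If $R_t\le j$ and all RWs retreat, then $R_{t+1}\le j-1$. The latter holds for at most $T_{j-1}$ values of $t<T$, so Lemma~\ref{lem:levy}(i) gives \eqref{eq:layer}.

Let $j=1$. If $R_t\le1$ and all RWs retreat, then the survivors are at node $1$, where no fork is possible. A second retreat kills them. Hence $\Prb(Z_{t+2}=0\mid\cF_t)\ge e^{-\gamma Z_t}$, and Lemma~\ref{lem:levy}(ii) gives \eqref{eq:layer}.

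With $K=\max_{t<T}Z_t$, inequality \eqref{eq:layer} yields $T_j\le Ce^{\gamma K}T_{j-1}$. Therefore $T\le C^de^{d\gamma K}$, which proves \eqref{eq:peak}.

Now put $x_j=S_T/T_j$. The left side of \eqref{eq:layer} has $T_j$ terms, so by Jensen's inequality it is at least $T_je^{-\gamma x_j}$. Hence
\begin{align*}
x_{j-1}\le Cx_je^{\gamma x_j}\le Ce^{(\gamma+1)x_j}.
\end{align*}
Since $x_0=S_T\ge T$, induction on $j$ gives
\begin{align}\label{eq:iter}
\ln x_j\ge\ln^{(j+1)}T-O(1),\qquad 0\le j\le d .
\end{align}

\subsection{The Outermost Layer}
We next show that, for each fixed $\epsilon>0$,
\begin{align}\label{eq:outer}
\Phi_T+\epsilon S_T\ge T\big(\ln^{(d)}T-O(1)\big).
\end{align}
Let $d\ge2$. Jensen's inequality, \eqref{eq:protect}, and Lemma~\ref{lem:levy}(i) give
\begin{align*}
Te^{-\Phi_T/T}\le\sum_{t<T}e^{-\phi_t}\le C\,T_{d-1}=\frac{CT\bar Z_T}{x_{d-1}} .
\end{align*}
Take logarithms, and use \eqref{eq:iter} and $\ln\bar Z_T\le\epsilon\bar Z_T+\ln(1/\epsilon)$. This gives \eqref{eq:outer}.

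Let $d=1$. Choose $m$ so large that, from every $u$, an RW is killed within $m$ steps without a further visit to $\cB$ with probability at least $e^{-a(u)-\epsilon}$. If all RWs of slot $t$ behave in this way, no further fork occurs. Thus $\Prb(Z_{t+m}=0\mid\cF_t)\ge e^{-\phi_t-\epsilon Z_t}$. Lemma~\ref{lem:levy}(ii) and Jensen's inequality give $Te^{-(\Phi_T+\epsilon S_T)/T}\le C$, which is \eqref{eq:outer}.

\subsection{From Protection to Population}
To prove \eqref{eq:avg}, it suffices to consider large $T$ with $S_T\le T^2$. Let $T'=T-\lceil\sqrt T\rceil$. Every RW is counted in its slot of birth, so $b(T')\le S_T\le T^2$. By Lemma~\ref{lem:account}(iii), all RWs born before slot $T'$ are dead by slot $T$. Parts (i) and (ii) of that lemma, together with $\tau\ge\kappa\alpha$ on $\cB$, give
\begin{align*}
S_T\ge\sum_u\tau(u)b_u(T')-o(S_T)\ge\kappa\Phi_{T'}-o(S_T).
\end{align*}
Applying \eqref{eq:outer} at $T'$, we obtain
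\begin{align*}
(1+\kappa\epsilon+o(1))S_T\ge\kappa T'\big(\ln^{(d)}T'-O(1)\big).
\end{align*}
Since $T'/T\to1$, letting $\epsilon\to0$ along a sequence proves \eqref{eq:avg}.

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Put $c=p^3/3$. From \eqref{eq:sizes},
\begin{align}\label{eq:tail}
(1-p)^{n_i(t)}\le e^{-cn_i(t)}\le e^{-ck}\,\ell_{r-i-1}(t)^{-2}.
\end{align}
Also, $n_i(t)$ is nondecreasing in $i$ and $t$. Write $\lambda_v(t)$ for the level of an occupied benign node $v$, and $g(v)$ for the distance from $v$ to $\cU$. Since $g(1)=d\ge r$, every node with $g(v)\le r-1$ is benign.

\subsection{Two Lemmas on Escalation}
In the next two lemmas, $2\le r\le d$. We allow any rule for raising alarms, and we allow arbitrary untagged forks in place of the batches of level $0$. This generality is used in Appendix~\ref{app:sharp}.

\begin{lemma}[Safety]\label{lem:safe}
Suppose that, whenever $\cU$ is empty in a slot $t\ge1$, every occupied neighbor of $\cU$ is alarmed. Let $I_t$ be the event that some occupied benign node $v$ has $g(v)\le\lambda_v(t)$. Then
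\begin{align*}
\Prb(I_t\setminus I_{t+1})\le e^{-ck}(t+1)^{-2}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Condition on $\cF_t$, and let $v$ witness $I_t$.

Suppose $g(v)=0$. An RW at $v$ moves to a node $v'$ with $g(v')\le1$. Either $\cU$ is occupied in slot $t+1$, or $v'$ is alarmed and has level at least $1$. In both cases $I_{t+1}$ holds.

Suppose $g(v)\ge1$, and let $i=\lambda_v(t)\ge g(v)$. Fix a neighbor $v'$ with $g(v')=g(v)-1$. If the batch of $v$ reaches $v'$, then $\lambda_{v'}(t+1)\ge i-1\ge g(v')$, so $I_{t+1}$ holds. Otherwise, the whole batch goes to neighbors whose transition probabilities sum to at most $1-p$. One of them, $v''$, receives at least
\begin{align*}
\frac{P_{vv''}\,n_i(t)}{1-p}\ge(1+p)P_{vv''}\,n_i(t)
\end{align*}
of its RWs. If $i\le r-2$, then $g(v'')\le i+1\le r-1$. So $v''$ is benign, sees a surplus, and has level at least $i+1$. Again $I_{t+1}$ holds.

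Thus $I_{t+1}$ can fail only if $i=r-1$ and the batch misses $v'$. By \eqref{eq:tail}, this has probability at most $e^{-ck}(t+1)^{-2}$.
\end{IEEEproof}

\begin{lemma}[Cost]\label{lem:cost}
Let $J(T)$ be the number of slots before $T$ in which some benign node is alarmed. Almost surely, the batches of positive level forked before slot $T$ contain at most $Nn_1(T)J(T)+o(T)$ RWs.
\end{lemma}
\begin{IEEEproof}
The first term covers the level-$1$ batches of alarmed nodes. Any other batch of level $i\ge1$ owes its level either to a surplus in a batch of level $i-1\ge1$, or to a batch of level $i+1$ in the previous slot. In the second case, repeat the argument for that batch. Levels are at most $r-1$, so this ends in a surplus. Hence, for some $j$ with $\max\{i,2\}\le j\le r-1$, a batch of level $j-1$ forked in one of the preceding $r$ slots produced a surplus. Charge the original batch to that slot and that $j$.

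The Chernoff bound gives $\Prb(\mathrm{Bin}(n,y)\ge(1+p)ny)\le e^{-p^2ny/3}\le e^{-cn}$ for $y\ge p$. By \eqref{eq:tail}, given $\cF_t$, some level-$(j-1)$ batch of slot $t$ produces a surplus with probability at most $N^2\ell_{r-j}(t)^{-2}$. By Lemma~\ref{lem:levy}(i) and \eqref{eq:slow}, there are $O(T\ell_{r-j}(T)^{-2})$ such slots before $T$. Each is charged at most $rN$ batches, of size at most $n_j(T)=O(\ell_{r-j}(T))$. The total for each $j$ is $o(T)$.
\end{IEEEproof}

\subsection{Survival and Population}
Call a slot \emph{clean} if every occupied benign node sends an RW to each of its neighbors. Assumption~\ref{assu} has the following consequence.

\smallskip
\noindent(C) \emph{Suppose a benign node is occupied in slot $t$. If slot $t$ is clean, then a benign node is occupied in slot $t+1$. If slots $t,\dots,t+M-1$ are clean, then all benign nodes are occupied in slot $t+M$.}
\smallskip

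Under Algorithm~\ref{alg}, every occupied benign node forks at least $n_0(t)$ copies. By \eqref{eq:tail},
\begin{align}\label{eq:clean}
\Prb(\text{slot $t$ is not clean}\mid\cF_t)\le N^2e^{-ck}\ell_{r-1}(t)^{-2}.
\end{align}
If $r=1$, all slots are clean with probability at least $1-2N^2e^{-ck}\ge1-\delta$. Then $\cS$ occurs by (C), and all batches have level $0$.

Let $r\ge2$. If $\cU$ is empty in a slot, then no node sent an RW to $\cU$ in the previous slot. So the hypothesis of Lemma~\ref{lem:safe} holds. If the first $M$ slots are clean, then $I_M$ holds by (C). Therefore the event $G=\bigcap_{t\ge M}I_t$ has probability at least $1-(MN^2+2)e^{-ck}\ge1-\delta$. On $G$, a benign node is occupied in every slot $t\ge M$, so $\cS$ occurs.

On $G$, an alarm in a slot $t\ge2M+1$ requires that one of the slots $t-M-1,\dots,t-1$ is not clean. Indeed, otherwise every benign node is occupied in slot $t-1$ by (C), and it sends an RW to each neighbor. By \eqref{eq:clean}, Lemma~\ref{lem:levy}(i), and \eqref{eq:slow}, we get $J(T)=O(T\ell_{r-1}(T)^{-2})$. Since $n_1(T)=O(\ell_{r-1}(T))$, Lemma~\ref{lem:cost} shows that the batches of positive level contain $o(T)$ RWs.

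In both cases, $b(T)\le NTn_0(T)+o(T)$. Lemma~\ref{lem:account}(i) now gives the stated bound on $\bar Z_T$.

For the peak, fix $t$ and pad the forks of each benign node in each slot $s\le t$ with independent dummy RWs, so that there are exactly $n_{r-1}(t)$ of them. This bounds $Z_t-z_0$ by a sum of independent Bernoulli variables whose mean is at most $\mu_t=N\tau_{\max}n_{r-1}(t)$. The Chernoff bound gives $\Prb(Z_t>z_0+2\mu_t)\le e^{-\mu_t/3}\le(t+1)^{-2}$. By the Borel--Cantelli lemma, $Z_t=O(\ln t)$ almost surely.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{The Mechanism}
Let $w\in\cB$ attain the minimum in Definition~\ref{def:kappa}. Let $k$ be a large integer, and put $L_t=k+(1+\epsilon)\ell_d(t)$. In slot $t$, perform the following steps in order.
\begin{compactenum}[(a)]
\item Each occupied benign node forks $\lceil\sqrt{L_t}\rceil$ copies.
\item If $w$ is occupied, it forks a \emph{cohort} of $\beta_t=\lceil(1+\epsilon)L_t/\alpha(w)\rceil$ copies.
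\item Call the slot \emph{guarded} if some occupied benign node $u$ has $a(u)>0$. If the slot is guarded and the RWs now present give total protection less than $L_t$, one such node forks $\lceil L_t/a(u)\rceil$ copies.
\item If $d\ge2$, run Algorithm~\ref{alg} with $r=d$, omitting the batches of level $0$. All benign nodes are alarmed if $\cU$ is empty, and none otherwise.
\end{compactenum}
Only the copies of step (d) are tagged. Every guarded slot has $\phi_t\ge L_t$. By step (a),
\begin{align}\label{eq:clean2}
\Prb(\text{slot $t$ is not clean}\mid\cF_t)\le N^2e^{-p\sqrt{L_t}}.
\end{align}
We show that the population survives and that step (b) accounts for almost all forks.

\subsection{Survival}
Let $d=1$. Then $a>0$ on $\cB$, so every slot with an occupied benign node is guarded. The probability that $t$ is the last such slot is at most $e^{-L_t}\le e^{-k}(t+1)^{-1-\epsilon}$. Summing over $t$ gives $\Prb(\cS)\ge1-\delta$ for large $k$. In this case put $G=\cS$.

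Let $d\ge2$, and put $G=\bigcap_{t\ge M}I_t\subseteq\cS$. By (C), \eqref{eq:clean2}, and Lemma~\ref{lem:safe}, the event $G$ fails with probability at most $MN^2e^{-p\sqrt k}+2e^{-ck}$. Choose $k$ so that this is at most $\min\{\delta,1/2\}$.

\subsection{Step (c) Is Rarely Used}
Let $a_s=\E_w[a(X_s)]$, where a dead RW gives protection $0$. Since $\sum_sa_s=\alpha(w)$, we can fix $m\ge1$ and $\theta\in(0,1)$ with
\begin{align}\label{eq:margin}
(1+\epsilon)\,\theta\sum_{s=0}^ma_s>\alpha(w).
\end{align}
Call the cohort of slot $t$ \emph{typical} if, for each $0\le s\le m$, it gives protection at least $\theta\beta_ta_s$ in slot $t+s$. Call slot $t$ \emph{irregular} if
\begin{compactenum}[(i)]
\item it is not clean, or
\item a cohort is forked in it and is not typical, or
\item no benign node is occupied in slot $t$, but one is in slot $t+1$.
\end{compactenum}
Given $\cF_t$, the probability of (i) tends to $0$ by \eqref{eq:clean2}. So does that of (ii), by the weak law of large numbers and $\beta_t\to\infty$. By Lemma~\ref{lem:levy}(i), there are $o(T)$ slots of these two types before $T$. A slot of type (iii) ends a run of slots with no occupied benign node. By (C), the slot just before that run is not clean. Hence there are also $o(T)$ slots of type (iii).

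Suppose that slot $t$ is guarded and that none of the slots $t-m-M,\dots,t$ is irregular. Going backward from $t$, each of these slots has an occupied benign node. By (C), $w$ is occupied in slots $t-m,\dots,t$. The cohorts of these slots are typical, so together they give protection at least $\theta\beta_{t-m}\sum_{s\le m}a_s$ in slot $t$. By \eqref{eq:margin} and $L_{t-m}/L_t\to1$, this exceeds $L_t$ for large $t$. Thus step (c) forks in only $o(T)$ slots before $T$, and it creates $o(T\ell_d(T))$ RWs.

\subsection{Step (d) Is Cheap}
Let $d\ge2$. Call a slot \emph{safe} if it is guarded and $\cU$ is occupied. Alarms occur only in unsafe slots. Every neighbor of $\cU$ is benign and has $a>0$, so a safe slot is always followed by a guarded one. By \eqref{eq:protect}, a safe slot $t$ is therefore followed by an unsafe one with conditional probability at most
\begin{align*}
e^{-L_t}\le\ell_{d-1}(t)^{-1-\epsilon}.
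\end{align*}
By Lemma~\ref{lem:levy}(i) and \eqref{eq:slow}, the number of maximal runs of unsafe slots that start before $T$ is $O(T\ell_{d-1}(T)^{-1-\epsilon})$.

Let $E_t$ be the event that slot $t$ is unsafe and slot $t+M$ is safe. Within each run, $E_t$ can hold only for the last $M$ slots. A slot in which all benign nodes are occupied is safe. Hence, by (C), \eqref{eq:clean2}, and the choice of $k$, we have $\Prb(E_t\mid\cF_t)\ge1/2$ whenever slot $t$ is unsafe and has an occupied benign node. On $G$, every slot $t\ge M$ has such a node. Lemma~\ref{lem:levy}(i) then bounds the number of unsafe slots before $T$ by $4M$ times the number of runs, plus $C$. It follows that $J(T)=O(T\ell_{d-1}(T)^{-1-\epsilon})$. Since $n_1(T)=O(\ell_{d-1}(T))$, Lemma~\ref{lem:cost} shows that step (d) creates $o(T)$ RWs.

\subsection{Total Cost}
Step (a) creates $o(T\ell_d(T))$ RWs before slot $T$. So, almost surely on $G$, we have $b_u(T)=o(T\ell_d(T))$ for $u\ne w$, and
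\begin{align*}
b_w(T)\le\Big(\frac{(1+\epsilon)^2}{\alpha(w)}+o(1)\Big)T\ell_d(T).
\end{align*}
Lemma~\ref{lem:account}(i) and $\tau(w)/\alpha(w)=\kappa$ complete the proof.

\section{Proof of Theorem~\ref{thm:timing}}\label{app:timing}

\subsection{Bounded Growth}
If all RWs retreat in slots $t,\dots,t+d$, then $Z_{t+d+1}=0$. This involves at most $D'Z_t$ steps, where $D'=1+D+\dots+D^d$. Hence $\Prb(Z_{t+d+1}=0\mid\cF_t)\ge\rho^{D'Z_t}$. On $\cS$, Lemma~\ref{lem:levy}(ii) and Jensen's inequality give $T\rho^{D'\bar Z_T}\le C$. The claim follows with $c_0=1/(D'\ln(1/\rho))$.

\subsection{Timing-Based Mechanisms}
A plain retreat might produce unusual visit times and provoke many forks. We therefore hide the retreat inside a continuation in which the population stays small.

Condition on the seed, so that the mechanism is deterministic. Put $W_t=Z_t+\dots+Z_{t+d}$ and
\begin{align*}
\eta=p^{Nd},\qquad K_t=\frac{\ln(t+1)}{2(d+1)\ln(1/\rho)} .
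\end{align*}
Call slot $t$ \emph{light} if $\Prb(W_t>K_t\mid\cF_t)<\eta$.

\begin{lemma}\label{lem:hide}
If slot $t$ is light, then
\begin{align*}
\Prb(Z_{t+d+1}=0\mid\cF_t)\ge(t+1)^{-1/2}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $H$ be the event that, in each of the slots $t,\dots,t+d-1$, every occupied benign node sends an RW to its parent. Then $\Prb(H\mid\cF_t)\ge\eta$. Since slot $t$ is light, some continuation of the history has positive probability, lies in $H$, and satisfies $W_t\le K_t$. Call it the \emph{reference}. We construct a second continuation with the following properties in slot $t+s$, for $s=0,\dots,d$.
\begin{compactenum}[(1)]
\item Nodes with $h>d-s$ are empty.
\item Each node with $h\le d-s$ is occupied if and only if it is occupied in the reference. It forks the same number of copies as in the reference, and it holds at least as many RWs.
\end{compactenum}
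Both properties hold for $s=0$. Suppose that they hold up to some $s<d$. For all $u$ and $v$ with $h(u)\le d-s$ and $h(v)\le d-s-1$, send as many RWs from $u$ to $v$ as the reference does. This is possible by (2). Let all remaining RWs retreat. Then (1) holds for $s+1$.

Consider $v$ with $h(v)\le d-s-1$. All its neighbors have $h\le d-s$, so $v$ receives at least as many RWs as in the reference. It receives additional RWs only if it is the parent of an occupied node. In that case, $H$ ensures that $v$ is also occupied in the reference. Together with (2) for the earlier slots, this shows that $v$ has the same visit times in both continuations. It therefore forks the same number of copies, and (2) holds for $s+1$.

In slot $t+d$, all RWs of the second continuation are at node $1$. Let them be killed. In each slot, the population of this continuation is at most $Z_t$ plus the number of copies forked by the reference in slots $t+1,\dots,t+d$. This is at most the value of $W_t$ in the reference, and so at most $K_t$. We have thus prescribed at most $(d+1)K_t$ steps, each of probability at least $\rho$. The continuation has probability at least $\rho^{(d+1)K_t}=(t+1)^{-1/2}$.
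\end{IEEEproof}

On $\cS$, Lemmas~\ref{lem:hide} and~\ref{lem:levy}(ii) show that $(t+1)^{-1/2}$ is summable over the light slots. So only $O(\sqrt T)$ slots before $T$ are light. By Lemma~\ref{lem:levy}(i), at least $\eta T/2-O(\sqrt T)$ slots $t<T$ satisfy $W_t>K_t$. For $t\ge\sqrt T$ we have $K_t\ge K_T/2$. Therefore
\begin{align*}
(d+1)S_{T+d}\ge\sum_{t<T}W_t\ge\Big(\frac\eta4-o(1)\Big)TK_T .
\end{align*}
This proves the theorem with $c_0=\eta/\big(8(d+1)^2\ln(1/\rho)\big)$.

\end{document}
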